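# Optimal TSP Tours Need Not Be Greedy, Unless the Cities Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest-neighbor density of a traveling salesman instance is the fraction of cities that the optimal tour joins to their nearest neighbor. Li and Zhang introduced it to expose the greedy bias of learning-based solvers, and lowered it by changing the instance generator. We ask how much greediness no generator can remove. For designed instances the answer is none: for every $n\ge22$ there is an open set of planar instances of density exactly zero. More generally, an optimal tour can avoid the $k$ nearest neighbors of every city for $k=\Theta(\log n)$, and no further. Over all $D$-dimensional normed spaces, the largest possible $k$ is $\Theta(D)$. For sampled instances the answer is a constant fraction. If the cities are drawn independently from any non-atomic distribution on $\mathbb R^D$, even a singular one that depends on $n$, then with exponentially high probability the density exceeds a positive constant depending only on $D$.

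## 1 Introduction

The traveling salesman problem (TSP) asks for a shortest closed tour through $n$ cities. Many practical methods assume that such a tour mostly joins cities to close neighbors. Local search draws its moves from short candidate lists, and neural solvers are often run on sparse neighbor graphs.

Li and Zhang [11] measured this assumption by the *nearest-neighbor density* $\rho_n$. They observed values near $0.87$ on uniform instances and showed experimentally that learning-based solvers deteriorate when the density drops. Sampling from a normal distribution hardly changed the density. A generator based on scale-free networks lowered it to about $0.75$, and equally spaced cities on two parallel lines lowered it to order $1/n$.

Two features of these results are unexplained. Every instance they consider keeps at least a few nearest-neighbor edges. Also, the density fell substantially only when the cities were not independent samples from one distribution. In this paper we ask: **how much greediness is forced by optimality alone, and how much by independence?**

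## 2 Overview

We first construct planar instances whose optimal tour contains no nearest-neighbor edge (**Theorem 1**). To compare instances of density zero, we introduce the *avoidance depth*, the number of nearest neighbors that the tour skips at every city. A recursive construction reaches depth $\lfloor\log_7(n/5)\rfloor$ (**Theorem 2**). A parity argument shows that the depth is at most $\log_{4/3}n$, and at most linear in the dimension (**Theorem 3**). Finally, we prove that no choice of distribution can make the density of independent cities tend to zero (**Theorem 4**). The proofs are in the Appendix.

## 3 Instances with zero nearest-neighbor density

### 3.1 From the density to the avoidance depth

An instance is a set $V$ of $n\ge3$ cities with symmetric distances $d(u,v)$. Let $\mathcal N(u)$ be the set of cities nearest to $u$, and let $\mathcal N'(u)$ consist of the two neighbors of $u$ on a tour $\tau$. The density of [11] is

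$$\rho_n(\tau)=\frac1n\sum_{u\in V}\frac{|\mathcal N(u)\cap\mathcal N'(u)|}{|\mathcal N(u)|}.$$

**Definition 1 (Avoidance Depth).** The avoidance depth $\kappa(\tau)$ is the largest $k$ such that, for every city $u$, at least $k$ other cities are strictly closer to $u$ than both members of $\mathcal N'(u)$.

**Remark 1.** We have $\rho_n(\tau)=0$ exactly when $\kappa(\tau)\ge1$. If $\kappa(\tau)\ge k$, then $\tau$ shares no edge with the $k$-nearest-neighbor graph, however ties are broken.

### 3.2 Planar instances

In the parallel-line instances of [11], the remaining nearest-neighbor edges sit at the two ends, where the tour turns around. We make the tour turn along a wide arc instead. Let $m\ge8$ and $h=m-2$, and take the following cities.

- **Ladder:** the points $(2j-m-1,\pm1)$, forming columns $j=1,\dots,m$.
- **Poles:** the four points $(\pm h,\pm7)$.
- **Caps:** the two points $(\pm(h+7),0)$.

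This gives $n=2m+6$. For $n=2m+7$, replace the right cap by the two caps $(h+7,\pm4)$. A small perturbation of these points proves the following.

**Theorem 1.** *For every $n\ge22$ there is a nonempty open set of $n$-city instances in the Euclidean plane whose optimal tour is unique and has $\rho_n=0$.*

### 3.3 Recursive instances

To skip more neighbors, we use paths that can be nested inside one another.

**Definition 2 (Block).** A *$k$-block* is an edge-weighted graph with a distinguished Hamiltonian path, its *spine*. The ends of the spine are the *terminals*, and the edges outside it are *chords*. We require that:

- **(B1)** the spine is the unique lightest Hamiltonian path between the terminals;
- **(B2)** every vertex $v$ lies on at least $k$ chords that are no heavier than any spine edge at $v$.

Every path, including a single vertex, is a $0$-block.

**Algorithm 1: A $k$-block from blocks of lower order ($k\ge1$)**

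1. Create *hubs* in the order $s,a,x_1,\dots,x_k,y_1,\dots,y_k,z_1,\dots,z_k,t$. The terminals are $s$ and $t$, and the spine begins with the edge $sa$.
2. Between every other pair $g,g'$ of consecutive hubs, place a *link* consisting of the *right block* of $g$ and the *left block* of $g'$. Join $g$, these two blocks and $g'$ in series by three new spine edges at the terminals of the blocks. The hub to which a block belongs is its *home*.
3. Give each block the list in Table 1. A block whose list has $j$ entries is taken to be a $(k-j)$-block. Join each of its vertices to every hub on its list by a chord of weight $1$.
4. Join all pairs of hubs. The edges $sa$, $sz_i$ and $ay_i$ have weight $0$, and the others have weight $1$.
5. Let $N$ be the total number of vertices. Give the new spine edges of step 2 weight $1+1/N$. Rescale the weights inside each smaller block into $[1,1+1/N]$ by an increasing affine map.

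**Table 1: The lists of the blocks**

| Block | List |
|---|---|
| the block of $a$ | $s$ |
| either block of $x_i$ | $t,x_1,\dots,x_{i-1}$ |
| the left block of $y_i$ | $x_1,\dots,x_k$ |
| the right block of $y_i$ | $z_1,\dots,z_k$ |
| either block of $z_i$ | $s,z_1,\dots,z_{i-1}$ |
| the block of $t$ | $a$ |

The lists are chosen so that using a chord of weight $0$ either violates a degree constraint or closes a short cycle.

**Theorem 2.** *Let $k\ge1$ and $n\ge5\cdot7^k$. There is an $n$-city metric instance whose optimal tour is unique and has $\kappa\ge k$. It can be realized in Euclidean $\mathbb R^{n-1}$. For every $D\ge400\ln n$, it can also be realized in some $D$-dimensional normed space.*

## 4 Limitations of instance design: How far can one go?

Two questions remain.

1. **(About Depth)** Can a better construction avoid more than logarithmically many neighbors?
2. **(About Sampling)** Can a well-chosen distribution of the cities make the density vanish?

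Both answers are negative.

### 4.1 No instance beyond logarithmic depth

**Theorem 3.** *Every optimal tour of a symmetric $n$-city instance has $\kappa\le\log_{4/3}n$. If the cities are distinct points of a $D$-dimensional normed space, then also $\kappa<5D+35$.*

**Remark 2.** The first bound does not need the triangle inequality. By Theorems 2 and 3, the largest depth on $n$ cities is $\Theta(\log n)$ for symmetric instances, for metric instances, and for Euclidean instances of unrestricted dimension. Taking $n=5\cdot7^k$ in Theorem 2 gives depth $k$ in dimension $800(k+1)$. Hence the largest depth over all $D$-dimensional normed spaces is $\Theta(D)$.

### 4.2 No distribution with vanishing density

**Theorem 4.** *For every $D\ge2$ there are $c_D>0$ and $n_D$ with the following property. Let $n\ge n_D$, let $\mu$ be any non-atomic Borel probability measure on Euclidean $\mathbb R^D$, and draw $n$ cities independently from $\mu$. With probability at least $1-e^{-c_Dn}$, either all the cities are collinear or every optimal tour has $\rho_n\ge c_D$.*

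**Remark 3.** Collinear cities have many optimal tours, one of which has density $1$. Since the constants do not depend on $\mu$, the theorem also covers generators that first draw random parameters and then draw the cities independently from the resulting distribution. This includes random Gaussian mixtures and the uniform, normal and convolution generators considered in [11].

The proof does not estimate the tour length. It uses Ramsey's theorem to find a finite pattern that occurs under every distribution and that forces a nearest-neighbor edge.

## 5 Related works

**Neighbors in optimal tours.** The frequency of $k$-th neighbors in random tours has been studied numerically, for example in [12]. For uniform cities in a square, Li and Zhang [11] give the asymptotic lower bound $(27-32\beta)/7$, where $\beta$ is the TSP constant. This is about $0.60$ at the numerical value of $\beta$, although the proven bound $\beta\le0.90304$ that they quote does not make it positive. Theorem 4 has a far smaller constant, but it is unconditional and holds for all non-atomic distributions. In the worst case, Dillencourt [5] showed that an optimal tour need not be contained in the Delaunay triangulation. We know of no earlier planar instance whose optimal tour is disjoint from the nearest-neighbor graph.

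**Uniquely Hamiltonian graphs.** A graph with exactly one Hamiltonian cycle and minimum degree $k+2$ yields an instance of depth at least $k$: make the chords slightly shorter than the cycle edges and the non-edges long. The published constructions known to us, by Fleischner [6] and by Brinkmann and De Pauw [4], reach minimum degree $4$, which gives depth $2$. Like Algorithm 1, they substitute gadgets into a fixed frame. A recent preprint [16] shows that uniquely Hamiltonian planar graphs have vertices of degree two, so the planar graph behind Theorem 1 must rely on its edge lengths.

Theorem 3 adapts a known method to weighted instances. The method combines Thomason's lollipop argument [14] with Thomassen's independent dominating sets and his use of the local lemma [15]. Bondy and Jackson [3], and later Abbasi and Jamshed [1], proved that uniquely Hamiltonian graphs have minimum degree $O(\log n)$. Theorem 2 shows that the weighted form of their bound has the right order.

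**Local patterns in random instances.** Frieze and Pegden [7] used isolated copies of a fixed pattern in uniform samples to constrain optimal tours. An arbitrary distribution need not produce any prescribed shape, so our pattern is defined only by inequalities, among them Kalmanson's [10]. Our decomposition of space into cubes and shells follows ideas from approximate nearest-neighbor search [2, 9].

## 6 Conclusion

Optimality alone forces no nearest-neighbor edge, even in the plane. It forces only some edge of neighbor rank $O(\log n)$, or $O(D)$ in a $D$-dimensional normed space, and both orders are attained. Independence forces linearly many nearest-neighbor edges under every non-atomic distribution. A benchmark with densities tending to zero therefore cannot be obtained by distribution shift alone.

We have not determined the largest depth for the Euclidean norm in a fixed dimension. In the plane, our bounds place it between $1$ and $44$. The constant $c_D$ supplied by our proof is extremely small, and its best value also remains open.

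## References

1. S. Abbasi and A. Jamshed. A degree constraint for uniquely Hamiltonian graphs. *Graphs Combin.* 22, 2006.
2. S. Arya, D. Mount, N. Netanyahu, R. Silverman and A. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM* 45, 1998.
3. J. A. Bondy and B. Jackson. Vertices of small degree in uniquely Hamiltonian graphs. *J. Combin. Theory B* 74, 1998.
4. G. Brinkmann and M. De Pauw. Uniquely Hamiltonian graphs for many sets of degrees. *Discrete Math. Theor. Comput. Sci.* 26(3), 2024.
5. M. Dillencourt. Traveling salesman cycles are not always subgraphs of Delaunay triangulations or of minimum weight triangulations. *Inform. Process. Lett.* 24, 1987.
6. H. Fleischner. Uniquely Hamiltonian graphs of minimum degree 4. *J. Graph Theory* 75, 2014.
7. A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. arXiv:1501.01944.
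8. T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
9. S. Har-Peled. A replacement for Voronoi diagrams of near linear size. *FOCS*, 2001.
10. K. Kalmanson. Edgeconvex circuits and the traveling salesman problem. *Canad. J. Math.* 27, 1975.
11. X. Li and S. Zhang. Learning-based TSP-solvers tend to be overly greedy. arXiv:2502.00767.
12. A. Percus and O. Martin. The stochastic traveling salesman problem: Finite size scaling and the cavity prediction. arXiv:cond-mat/9802295.
13. L. Quintas and F. Supnick. On some properties of shortest Hamiltonian circuits. *Amer. Math. Monthly* 72, 1965.
14. A. Thomason. Hamiltonian cycles and uniquely edge colourable graphs. *Ann. Discrete Math.* 3, 1978.
15. C. Thomassen. Independent dominating sets and a second Hamiltonian cycle in regular graphs. *J. Combin. Theory B* 72, 1998.
16. *Cycles in Hamiltonian graphs of minimum degree at least three.* arXiv:2612.40843.

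## A Appendix

### A.1 Proof of Theorem 1

Consider the instance of Section 3.2. Call the vertical ladder edges of length $2$ *rungs* and the horizontal ones *steps*. At each end, the *arc* is the path from the upper pole through the cap or caps, from top to bottom, to the lower pole. Let $\tau$ consist of all steps, both arcs, and the edge from each pole to the nearer city of the outermost column at its end.

Put $\pi(u)=1$ for ladder cities and $\pi(u)=\sqrt{37}-1$ for poles and caps. Replacing $d(u,v)$ by $\bar d(u,v)=d(u,v)-\pi(u)-\pi(v)$ changes all tour lengths by the same amount. There are three kinds of edges.

- Between ladder cities, $\bar d\ge0$, with equality exactly for rungs and steps.
- A pole or cap is at distance at least $\sqrt{37}$ from every ladder city, so these edges have $\bar d\ge0$. For a pole, equality holds exactly for the two cities on its side in the two outermost columns at its end.
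- Arc edges have length $\sqrt{98}$, $\sqrt{58}$ or $8$. All other distances among poles and caps are at least $12$. Since $10<2(\sqrt{37}-1)<12$, arc edges have $\bar d<0$ and the others have $\bar d>0$.

The tour $\tau$ contains all negative edges and otherwise only zero edges. Hence it is optimal, and every optimal tour $\tau'$ has the same property. In particular, the caps have only their arc edges in $\tau'$.

For $2\le j\le m-2$, the only usable edges across the vertical line between columns $j$ and $j+1$ are two steps, so $\tau'$ contains both. Suppose that a right pole is joined in $\tau'$ to a city of column $m-1$. Both then have degree two. The city on the same side in column $m$ has only its rung available, which is impossible. So both right poles are joined to column $m$. The last rung would now close a short cycle, so the last two steps are used. The same holds on the left, and $\tau'=\tau$.

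Now move the ladder rows to $y=\pm(1-\varepsilon)$ and move each pole by $\varepsilon$ toward the $y$-axis. For small $\varepsilon>0$, the tour $\tau$ is still the unique optimum, and every city has a city strictly closer than both of its tour neighbors.

- For a ladder city, take the other end of its rung.
- For a pole, take the city on its side in the second outermost column.
- For a cap, take a nearest ladder city. Its distance is at most $\sqrt{45}+O(\varepsilon)$, while arc edges have length at least $\sqrt{58}-O(\varepsilon)$.

Thus $\rho_n=0$. This conclusion and the uniqueness of $\tau$ rest on finitely many strict inequalities, so they hold on an open set. ∎

### A.2 Proof of Theorem 2

We first show that Algorithm 1 produces a $k$-block. Let $P$ be its spine.

**Property (B2).** The hubs $s$ and $a$ each have $k$ chords of weight $0$. Every other hub has $3k+2$ chords of weight at most $1$ to hubs, and its spine edges are heavier. A vertex of a block with a list of size $j$ inherits $k-j$ suitable chords and gains $j$ chords of weight $1$.

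**Property (B1).** Let $P'$ be a Hamiltonian $s$–$t$ path that is no heavier than $P$. The weight of $P$ is at most $(N-2)(1+1/N)<N-1$. All nonzero weights are at least $1$, so $P'$ contains an edge $e$ of weight $0$.

The $3k+3$ hubs cut $P'$ into $3k+2$ stretches. Each stretch is either an edge between hubs or passes through a single link. There are $3k+1$ links, and each needs a stretch. Hence $e$ is the only edge of $P'$ between hubs, and each link is covered by one stretch. The two blocks of a link are joined by a single edge, so $P'$ has exactly one edge from each block to a hub.

Call a block *moved* if this hub is not its home. For each moved block, draw an arrow from its home to this hub, which is on its list. By Table 1, all arrows point forward in the order

$$y_1,\dots,y_k,\quad x_k,\dots,x_1,\quad t,\quad a,\quad z_k,\dots,z_1,\quad s.$$

So the arrows contain no directed cycle. Every hub $g$ has the same degree in $P$ and $P'$, which gives

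$$\operatorname{outdeg}(g)-\operatorname{indeg}(g)=\mathbf 1[g\in e]-\mathbf 1[g\in\{s,a\}].$$

*Case $e=sz_i$.* The arrows form a directed path from $z_i$ to $a$. This contradicts the order above.

*Case $e=ay_i$.* The arrows form a single directed path from $y_i$ to $s$.

- If the right block of $y_i$ is moved, this path continues only through hubs $z_j$. No block lying between $a$ and $y_i$ on the spine is moved. The links there form, together with $e$, a cycle in $P'$.
- If the left block of $y_i$ is moved, the path continues through some hubs $x_j$ and then through $t$ and $a$. The only moved block after $y_i$ on the spine is the block of $t$, and it is attached to $a$. The links after $y_i$ therefore lead from $y_i$ to $a$, and with $e$ they form a cycle in $P'$.

Both alternatives are impossible.

*Case $e=sa$.* There are no arrows. Each block is joined to its home only at a terminal, so $P'$ traverses every block from terminal to terminal. Property (B1) of the smaller blocks gives $P'=P$.

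**Size.** Starting from $N_0=1$, the number of vertices satisfies

$$N_k=5k+3+2N_{k-1}+4\sum_{j=0}^{k-1}N_j.$$

Thus $N_1=14$, $N_2=101$, and $N_k=7N_{k-1}-2N_{k-2}+5\le7N_{k-1}$ for $k\ge3$. Hence $2N_k\le5\cdot7^k$. Using a longer path as one of the $0$-blocks gives $k$-blocks of every size above $N_k$.

**From blocks to a tour.** Take two $k$-blocks with $n$ vertices in total. Close their spines into a cycle $\tau$ by two edges heavier than all the others. Every Hamiltonian cycle uses both edges, so $\tau$ is the unique lightest one. This remains true if we lower all chord weights by a sufficiently small amount and give all non-edges a sufficiently large weight. Now $\kappa(\tau)\ge k$.

An increasing affine map of the weights preserves both conclusions. We may therefore assume that all distances $d_{ij}$ lie in $[1,1+\eta]$, with $0<\eta\le1/3$ as small as we like. For small $\eta$, the matrix $\frac12(d_{in}^2+d_{jn}^2-d_{ij}^2)_{i,j<n}$ is close to the Gram matrix of a regular simplex. It is then positive definite, which gives a realization in Euclidean $\mathbb R^{n-1}$.

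**Low dimension.** We use the standard device of nearly orthogonal vectors. Let $e_1,\dots,e_n$ be independent and uniform in $\{\pm D^{-1/2}\}^D$. Hoeffding's inequality gives $\Pr(|\langle e_i,e_j\rangle|>0.1)\le2\exp(-D/200)$ for $i\ne j$. So for $D\ge400\ln n$ we can fix vectors for which all these inner products are at most $0.1$ in absolute value. Define the norm

$$\|v\|=\max\left\{\frac{|v|}2,\ \max_{i<j}\ d_{ij}\frac{|\langle v,e_i-e_j\rangle|}{|e_i-e_j|^2}\right\}.$$

For $v=e_i-e_j$, the term of the pair $\{i,j\}$ equals $d_{ij}\ge1$. The first term is at most $1$, and every other term is at most $\frac43\cdot\frac{1.3}{1.8}<1$. Hence $\|e_i-e_j\|=d_{ij}$. ∎

### A.3 Proof of Theorem 3

We record two facts about a $D$-dimensional normed space, writing $\hat v=v/\|v\|$. By comparing volumes, at most $3^D$ unit vectors can have pairwise distances at least $1$. By the triangle inequality,

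$$\|v-w\|\le\|v\|-\|w\|+\|w\|\,\|\hat v-\hat w\|\qquad\text{for }0<\|w\|\le\|v\|.\tag{1}$$

Let $\tau$ be a tour with $\kappa(\tau)\ge k\ge1$. Let $L(u)$ consist of $k$ cities nearest to $u$, with ties broken arbitrarily. Each of them is strictly closer to $u$ than both tour neighbors of $u$.

**Lemma 1.** *If a set $S$ meets every $L(u)$ and contains no two consecutive cities of $\tau$, then $\tau$ is not optimal.*

**Proof.** Since $u\notin L(u)$, we have $m=|S|\ge2$. Deleting $S$ leaves $m$ paths. Give each path two distinct *ports*, one at each end, even if the path is a single city. A port at $u$ has two *options* in $S$: the city to which $\tau$ attaches it, and a fixed member of $L(u)\cap S$. The second option is strictly closer to $u$.

A *state* is an ordering

$$v_1,p_1,q_1,\ v_2,p_2,q_2,\ \dots,\ v_m,p_m,q_m$$

of $S$ and all the ports with the following properties. The ports $p_i,q_i$ belong to the same path, $v_i$ is an option of $p_i$, and $v_{i+1}$ is an option of $q_i$ for $i<m$. The entries $v_1,p_1$ are fixed as in one traversal of $\tau$. A state is *closable* if $v_1$ is an option of $q_m$.

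If $v_i$ is an option of $q_m$ and $i\ge2$, reversing everything after $v_i$ gives a different state. Repeating the reversal restores the original. These reversals define a graph in which closable states have degree $1$ and all other states have degree $2$. The number of closable states is therefore even.

The tour $\tau$ gives one closable state, so there is another. It describes a tour in which every port is attached to one of its options. The attachments determine the state, so some port uses its second option. This tour is shorter than $\tau$. ∎

Orient $\tau$ and give each city an independent fair bit. Let $S$ consist of the cities with bit $1$ whose successor has bit $0$. No two of them are consecutive. A run of $r$ consecutive cities, with $1\le r<n$, misses $S$ with probability $(r+2)2^{-r-1}\le(3/4)^r$. Different maximal runs of $L(u)$ involve disjoint sets of bits. Therefore

$$\Pr(L(u)\cap S=\emptyset)\le(3/4)^k.$$

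If $k>\log_{4/3}n$, a union bound gives a set $S$ as in Lemma 1. This proves the first claim.

In a normed space, each city $v$ belongs to at most $k3^D$ lists. To see this, put $v$ at the origin and consider the cities $u$ with $v\in L(u)$. Select one of largest norm, discard all $u'$ with $\|\hat u'-\hat u\|<1$, including $u$, and repeat. By (1), each discarded $u'\ne u$ is strictly closer to $u$ than $v$ is. So each round discards at most $k$ cities. The selected directions are pairwise at least $1$ apart, so there are at most $3^D$ rounds.

Each event $L(u)\cap S=\emptyset$ depends on at most $2k$ bits, and each bit affects at most $2k3^D$ events. By the symmetric Lovász local lemma, all these events can be avoided if

$$4e\,k^2\,3^D(3/4)^k\le1.$$

For $k=5D+35$, the left side is $4e(5D+35)^2(3/4)^{35}(729/1024)^D$. It is below $0.53$ at $D=1$. It decreases with $D$, because $(9/8)^2\cdot729/1024<1$. Lemma 1 now proves the second claim. ∎

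### A.4 Proof of Theorem 4

Write $|pq|=|p-q|$. All implied constants depend only on $D$. We use the 2-opt move: if an oriented tour contains $x\to x'$ and $y\to y'$ with four distinct ends, replacing these edges by $xy$ and $x'y'$ gives a tour.

#### Step 1: Two facts about optimal tours

A nonempty subset $U$ of a finite set $X$ is *isolated* if $\operatorname{dist}(U,X\setminus U)>2\operatorname{diam}U$. The whole set $X$ counts as isolated.

**Lemma 2.** *At most $2\cdot3^D$ edges of an optimal tour join an isolated set $U$ of cities to its complement.*

**Proof.** Orient the tour. Let $x\to x+v$ and $y\to y+w$ be two edges leaving $U$, with $|w|\le|v|$. If $|\hat v-\hat w|\le1$, then $|v-w|\le|v|$ by (1). The 2-opt move then creates edges of total length at most $2\operatorname{diam}U+|v|<|w|+|v|$, a contradiction. So at most $3^D$ edges leave $U$, and equally many enter. ∎

The next fact is classical in the plane [13].

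**Lemma 3.** *If a city lies in the interior of an edge of an optimal tour, then all cities are collinear.*

**Proof.** Subdivide the edge at this city $x$. We get a closed walk of optimal length that consists of two loops at $x$. Either loop may be reversed, and either visit to $x$ may be skipped. Optimality therefore forces both end edges of one loop to leave $x$ in a common direction, and both end edges of the other loop to leave in the opposite direction.

Consider either loop. If its two end edges lead to the same city, the loop is a doubled segment. Otherwise the nearer of the two cities, say $y$, lies inside the other end edge. Insert a second visit to $y$ there and skip one visit to $x$. We are now in the same situation at $y$, along the same line, and the loop has lost one city. By induction, both loops lie on this line. ∎

#### Step 2: An unavoidable pattern

Put $K=12\cdot3^D+4$. A *chain about $o$* is a sequence of points $p_1,\dots,p_K\ne o$ such that:

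- **(C1)** $|p_ip_j|<|p_jp_l|<|p_ip_l|$ whenever $i<j<l$;
- **(C2)** either the points are collinear, or $|p_ip_m|+|p_jp_l|<|p_ip_l|+|p_jp_m|$ whenever $i<j<l<m$;
- **(C3)** the distances $|op_i|$ are weakly monotone in $i$, and the unit directions of the vectors $p_i-o$ are pairwise within $1/2$.

**Lemma 4.** *There is $M=M(D)$ such that any $M$ distinct points other than $o$ include $K$ that can be ordered as a chain about $o$.*

**Proof.** Order the points by distance from $o$. By the pigeonhole principle and Ramsey's theorem for pairs and triples, for large $M$ there is a subsequence of length $K$ that satisfies (C3) and on which each of the following is independent of $i<j<l$:

1. the vector of signs, in $\{-,0,+\}$, of the coordinates of $p_j-p_i$;
2. the vector of signs of the coordinates of $(p_j-p_i)\wedge(p_l-p_j)$, that is, of its $2\times2$ minors;
3. the sign of $|p_ip_j|-|p_jp_l|$.

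By item 1, any two forward differences have positive inner product. So $|p_ip_l|$ exceeds both $|p_ip_j|$ and $|p_jp_l|$. The sign in item 3 is not zero, since otherwise $|p_2p_3|=|p_1p_2|=|p_2p_4|$. Hence (C1) holds for the subsequence or for its reverse. Conditions (C2) and (C3) are unaffected by reversal.

If the sign vector in item 2 is zero, the points are collinear. Otherwise, put $A=p_j-p_i$, $B=p_l-p_j$ and $C=p_m-p_l$. Let $\alpha,\beta,\gamma>0$ be their components along $B$, and let $A^\perp,C^\perp$ be the components orthogonal to $B$. By item 2,

$$0<\langle A\wedge B,B\wedge C\rangle=\langle A,B\rangle\langle B,C\rangle-\langle A,C\rangle|B|^2=-|B|^2\langle A^\perp,C^\perp\rangle.$$

Thus $|A^\perp+C^\perp|^2<|A^\perp|^2+|C^\perp|^2$. The function $f(\ell,\sigma)=\sqrt{\ell^2+\sigma}-\ell$ is nonincreasing in $\ell>0$, and strictly increasing and subadditive in $\sigma\ge0$. Therefore

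$$\begin{aligned}|A+B+C|&<\alpha+\beta+\gamma+f(\alpha+\beta,|A^\perp|^2)+f(\beta+\gamma,|C^\perp|^2)\\&=|A+B|+|B+C|-|B|,\end{aligned}$$

which is (C2). ∎

#### Step 3: The pattern forces a nearest-neighbor edge

A *cell* is a Borel set $Q$ together with a center $o\notin Q$ and radii $0\le r<R\le\infty$, such that $r\le|ox|\le R$ for all $x\in Q$. Its *halo* is

$$Q^+=\{x:r/10<|ox|<10R\}\supseteq Q.$$

A cell is *good* if its halo contains exactly $K$ cities, all of them lie in $Q$, and they can be ordered as a chain about $o$.

**Lemma 5.** *Suppose that the cities are not all collinear, and fix an optimal tour. Every good cell contains a city that the tour joins to its unique nearest neighbor.*

**Proof.** Let $\Gamma=\{p_1,\dots,p_K\}$ be the chain, and let $I$ be the set of cities within distance $r/10$ of $o$. The set $I\cup\Gamma$ is isolated, and so is $I$ if it is nonempty.

We first check that $p_j$ is the unique nearest neighbor of $p_{j+1}$ for $j\le K-2$. By (C1), it is closer than the other cities of $\Gamma$. By isolation, it is closer than the cities outside $I\cup\Gamma$. By (C3), some $p\in\{p_j,p_{j+2}\}$ has $|op|\le|op_{j+1}|$. Then (C1) and (1) give

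$$|p_jp_{j+1}|\le|pp_{j+1}|\le|op_{j+1}|-\tfrac12|op|<|op_{j+1}|-r/10.$$

So $p_j$ is also closer than every city of $I$.

By Lemma 2, at most $4\cdot3^D$ tour edges join $\Gamma$ to other cities. Split $p_1,\dots,p_{K-1}$ into $4\cdot3^D+1$ consecutive triples. One of them, say $p_j,p_{j+1},p_{j+2}$, has all its tour neighbors in $\Gamma$. It suffices to show that the tour contains $p_jp_{j+1}$ or $p_{j+1}p_{j+2}$. Suppose that it contains neither.

Then it does not contain $p_jp_{j+2}$ either. For a collinear chain, this follows from Lemma 3. Otherwise, the indices of this edge would interlace with those of a tour edge at $p_{j+1}$. By (C1) and (C2), both other pairings of the four ends are strictly shorter, and one of them is a 2-opt move.

Thus six tour edges join the triple to the rest of $\Gamma$. At least three go to lower indices, or at least three go to higher indices. These three span a common gap between consecutive indices, and the oriented tour traverses two of them in the same direction. The ends of those two edges are distinct, say $p_i,p_{i'}$ before the gap and $p_l,p_{l'}$ after it, with $i<i'<l<l'$.

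The 2-opt move replaces the two edges by $p_ip_{i'}$ and $p_lp_{l'}$. By (C1), the first new edge is shorter than the removed edge at $p_l$, and the second is shorter than the removed edge at $p_{l'}$. This contradicts optimality. ∎

#### Step 4: Cells adapted to the distribution

Cells with $r>0$ are needed because $\mu$ may be spread thinly over very many scales around a point.

**Lemma 6.** *There is $C=C(D)$ such that, for every $n$ and every non-atomic probability measure $\mu$, at most $Cn$ disjoint cells cover $\mu$-almost all of $\mathbb R^D$, every halo has mass at most $C/n$, and every point lies in at most $C$ halos.*

**Proof.** *A finite set of centers.* Greedily choose disjoint closed balls of mass at least $1/n$, each with radius at most twice the infimum of the available radii. This infimum is positive because $\mu$ is finite and non-atomic. The process stops after at most $n$ steps.

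Let $Z$ be the set of centers and put $\delta(x)=\operatorname{dist}(x,Z)$. Every closed ball $B(x,u)$ of mass at least $1/n$ meets a chosen ball, and the first such ball has radius at most $2u$. Hence

$$\mu(B(x,u))<1/n\qquad\text{whenever }u<\delta(x)/3.\tag{2}$$

*Shells.* Two isolated subsets of $Z$ are disjoint or nested, since otherwise each would have more than twice the diameter of the other. So there are at most $2n$ of them. For each isolated $J\subseteq Z$, choose $o\in J$ and put $\Delta=\operatorname{diam}J$ and $G=\operatorname{dist}(J,Z\setminus J)\in(0,\infty]$. Define

$$W_J=\{x:100\Delta<|ox|<G/100\},\qquad W_J^+=\{x:10\Delta<|ox|<G/10\}.$$

For $x\in W_J^+$ we have $0.9|ox|\le\delta(x)\le|ox|$ and $J=Z\cap B(x,2\delta(x))$. So the sets $W_J^+$ are disjoint.

Consider the rings $\{10^j\le|ox|<10^{j+1}\}$ for $j\in\mathbb Z$. The part of ring $j$ inside $W_J^+$ is covered by $O(1)$ balls of radius $10^j/4$ centered in that part. By (2), it has mass $O(1/n)$.

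Group the rings according to the value of $\lfloor n\,\mu(W_J\cap\{|ox|<10^j\})\rfloor$. This cuts $W_J$ into at most $n\mu(W_J)+1$ concentric shells, each of mass $O(1/n)$. Take the nonempty ones as cells, with center $o$ and their own inner and outer radii. Each halo lies in $W_J^+$ and exceeds its cell by parts of at most four rings, so it has mass $O(1/n)$. A point lies in at most three of these halos. Summing over $J$ gives at most $3n$ cells.

*Cubes.* Partition $\mathbb R^D\setminus Z$ into the maximal half-open dyadic cubes $T$ with $100\operatorname{diam}T\le\operatorname{dist}(T,Z)$. On such a cube,

$$100\operatorname{diam}T\le\delta(x)\le202\operatorname{diam}T.$$

From each cube remove its center and all the sets $W_J$. If anything remains, make it a cell with that center, $r=0$ and $R=\operatorname{diam}T$. Its halo has mass less than $1/n$ by (2). A point $y$ of the halo has $\delta(y)\asymp\operatorname{diam}T$ and lies within $O(\operatorname{diam}T)$ of $T$. So each point lies in $O(1)$ such halos.

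It remains to count these cells. List $Z$ in farthest-point order $z_1,z_2,\dots$, as in [8]. Put $\lambda_1=\infty$ and $\lambda_i=\operatorname{dist}(z_i,\{z_1,\dots,z_{i-1}\})$, a nonincreasing sequence. Let $x$ lie outside $Z$ and all the $W_J$, and write $\delta=\delta(x)$ and $L=1000$. Every point of $Z$ is within $\delta/L$ of the initial segment $Z'=\{z_i:\lambda_i>\delta/L\}$. So some $z\in Z'$ has $|xz|\le(1+1/L)\delta$.

Suppose that no other point of $Z'$ is within $L\delta$ of $z$. Then $J=Z\cap B(z,\delta/L)$ is isolated, with $\Delta\le2\delta/L$ and $G\ge(L-2/L)\delta$. Its center satisfies $\delta\le|ox|\le(1+2/L)\delta$. This puts $x$ in $W_J$, a contradiction.

So $Z'$ contains two points within $L\delta$ of each other and within $(L+2)\delta$ of $x$. The later one, $z_i$, has $\delta/L<\lambda_i\le L\delta$. The cube containing $x$ therefore has diameter comparable to $\lambda_i$ and lies within $O(\lambda_i)$ of $z_i$. Each $i\ge2$ allows $O(1)$ such cubes, which gives $O(n)$ cells in total. ∎

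#### Step 5: Counting good cells

Take the cells of Lemma 6. Those of mass below $1/(2Cn)$ have total mass at most $1/2$, and every cell has mass at most $C/n$. So at least $n/(2C)$ cells $Q$ have $\mu(Q)\ge1/(2Cn)$.

Fix such a cell. Any $M$ independent samples from $\mu$ conditioned on $Q$ are almost surely distinct, so they contain a chain by Lemma 4. By symmetry, $K$ such samples can be ordered as a chain with probability at least $\binom MK^{-1}$. Hence, for $n$ large in terms of $D$,

$$\Pr(Q\text{ is good})\ge\binom nK(2Cn)^{-K}\left(1-\frac Cn\right)^{n-K}\binom MK^{-1}.$$

The right side is bounded below by a positive constant depending only on $D$. Thus the number $F$ of good cells satisfies $\mathbb EF\ge bn$ for some $b=b(D)>0$.

Moving one city changes $F$ by at most $2C$, since its old and new positions each lie in at most $C$ halos. McDiarmid's bounded differences inequality gives

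$$\Pr(F\le bn/2)\le\exp\!\left(-\frac{b^2n}{8C^2}\right).$$

The cells are disjoint. So by Lemma 5, unless all cities are collinear, every optimal tour has $n\rho_n\ge F$. The theorem follows with $c_D=\min\{b/2,\ b^2/(8C^2)\}$. ∎
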